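# Minimum Cost Subpartitions in Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G=(V,E)$ be a digraph with nonnegative arc weights. We look for $k$ disjoint nonempty subsets of a given set $S\subseteq V$, each of in-degree at most $b$, whose total in-degree is minimum. The problem is known to be polynomially solvable for undirected graphs, and for digraphs when $k$ is fixed. We determine its approximability for digraphs when $k$ is part of the input. It is strongly NP-hard, but a $(1+\varepsilon)$-approximate solution that respects $k$ and $b$ exactly can be found in $n^{O(1/\varepsilon)}$ time. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $O((1/\varepsilon)^{1-\eta})$ for any $\eta>0$. We also show that the largest number of source components that can be created by deleting arcs within a budget can be approximated with additive error one.

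## 1. Introduction

Throughout, $G=(V,E)$ is a simple digraph with $n$ vertices and $m$ arcs, and every arc has a nonnegative rational weight. The *in-degree* $\rho(X)$ of a set $X\subseteq V$ is the total weight of the arcs from $V-X$ to $X$. This function is submodular, that is, $\rho(X)+\rho(Y)\ge\rho(X\cap Y)+\rho(X\cup Y)$. We write $F(n,m)$ for the time to compute a maximum flow in a network with $n+1$ vertices and $m+n$ arcs.

A *subpartition* of $S\subseteq V$ is a possibly empty family $\mathcal P$ of disjoint nonempty subsets of $S$. Its cost is $cost(\mathcal P)=\sum_{X\in\mathcal P}\rho(X)$. It is a *$k$-subpartition* if it has $k$ members, and a *$(k,b)$-subpartition* if, in addition, every member has in-degree at most $b$.

**Directed Minimum Subpartition Problem**

**Input:** $I=(G,S,k,b)$, where $S\subseteq V$, $k\in\{1,\dots,|S|\}$ and $0\le b\le+\infty$.
**Feasible solution:** A $(k,b)$-subpartition $\mathcal P$ of $S$.
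**Goal:** Minimize $cost(\mathcal P)$. The minimum is denoted by $opt(I)$.

Nagamochi and Kamidoi [15] solved the undirected problem for all $k$ in $O(mn+n^2\log n)$ time. Their algorithm depends on the laminarity of extreme vertex sets, which fails in digraphs. Bernáth and Pap [4] solved the directed problem with $S=V$ and $b=+\infty$ in $n^{k+O(1)}$ time, and this remains the best known bound (see [7]). To our knowledge, neither the complexity nor the approximability of the directed problem has been studied when $k$ is part of the input. We settle both by the following two theorems.

**[Theorem 1]** Given an instance $I$ and an integer $t\ge1$, we can in $O((n^t+n^3)F(n,m))$ time either conclude that $I$ is infeasible or find a feasible solution of cost at most $(1+2/t)\,opt(I)$. If $b=+\infty$, the cost is at most $(1+1/t)\,opt(I)$. ◇

**[Theorem 2]** The following hold even for $S=V$ and $b=+\infty$. Here $|I|$ is the input length and $f$ is any computable function.

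(i) The problem is strongly NP-hard, and W[1]-hard with parameter $k$. Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation scheme with running time $f(1/\varepsilon)|I|^{O(1)}$.

(ii) Under the Exponential Time Hypothesis (ETH), it has no $(1+\varepsilon)$-approximation scheme with running time $f(1/\varepsilon)|I|^{O((1/\varepsilon)^{1-\eta})}$, for any constant $\eta\in(0,1)$. ◇

## 2. Preliminaries

The tools in this section are essentially known. We prove the versions that we need, except for Lemma 3.

### a) Extreme vertex sets

A nonempty set $X\subseteq V$ is *extreme* (also called *in-solid*) if each of its nonempty proper subsets has in-degree larger than $\rho(X)$. Every nonempty set contains an extreme set of no larger in-degree: take a minimal one among its nonempty subsets of least in-degree.

A digraph can have exponentially many extreme sets [12]. For example, join a vertex $o$ to every other vertex $v$ by an arc $(o,v)$ of weight $n$ and an arc $(v,o)$ of weight 1. Then every set containing $o$ is extreme. Bárász, Becker and Frank found the following substitute for laminarity.

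**[Lemma 3]** [3] (see also [4, Section 6.2]) In $O(n^3F(n,m))$ time, one can construct a tree $T$ on $V$ in which every extreme set induces a subtree. ◇

Part (i) of the next lemma follows [4], and part (ii) follows [3, 12].

**[Lemma 4]** Suppose that $T$, $b$, $t$ and a family $\mathcal C$ of disjoint subsets of $V$ are given.

(i) A minimum cost $(j,b)$-subpartition of $C$, if one exists, can be found for all $C\in\mathcal C$ and all $1\le j\le t$ in $O(n^tF(n,m))$ total time.

(ii) A $(j,b)$-subpartition of $C$ with the largest possible $j$ can be found for all $C\in\mathcal C$ in $O(n^2F(n,m))$ total time.

**Proof.** A nonempty subset of least in-degree in a given set $Z$ can be found by $|Z|$ maximum flow computations.

(i) For each $j\le t$, try every way of deleting $j-1$ edges from $T$. For each resulting component $Z$ and each $C\in\mathcal C$, take a nonempty subset of $Z\cap C$ of least in-degree. The $j$ sets taken in $C$ form a candidate if they all exist and have in-degree at most $b$. There are at most $n^{t-1}$ trials, and each uses at most $n$ flows.

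If $C$ has a $(j,b)$-subpartition, then it has an optimal one consisting of extreme sets. These are $j$ disjoint subtrees of $T$, so some trial puts them in different components. That trial yields an optimal candidate.

(ii) Call a nonempty set *cheap* if its in-degree is at most $b$. Root $T$, and let $T_v$ consist of $v$ and its descendants. Start with $W=C$ and scan the vertices of $T$, children before parents. If $W\cap T_v$ contains a cheap set when $v$ is scanned, then output such a set, mark $v$, and remove $T_v$ from $W$. The output sets are disjoint, and $W\cap T_v$ contains no cheap set at any time after $v$ is scanned.

Let $X\subseteq C$ be cheap and extreme. The final $W$ does not contain $X$, so there is a first marked vertex $v$ such that $T_v$ meets $X$. If $v\notin X$, then the subtree $X$ lies in $W\cap T_u$ for a child $u$ of $v$ just before $v$ is scanned, which is impossible. Thus every cheap subset of $C$ contains a marked vertex, and the output has maximum size. ◇

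### b) Lagrangian relaxation

Fix $S$. For $\lambda\ge0$, put $cost_\lambda(\mathcal P)=cost(\mathcal P)-\lambda|\mathcal P|$. A subpartition of $S$ is *$\lambda$-optimal* if it minimizes $cost_\lambda$ over all subpartitions of $S$, with no restriction on size or in-degrees.

**[Lemma 5]** In $O(n^2F(n,m))$ time, we can find numbers $0=\lambda_0\le\lambda_1\le\dots\le\lambda_r<\lambda_{r+1}=+\infty$ and subpartitions $\mathcal P_0,\dots,\mathcal P_r$ of $S$ such that $0=|\mathcal P_0|<\dots<|\mathcal P_r|=|S|$ and $\mathcal P_i$ is $\lambda$-optimal for every real $\lambda\in[\lambda_i,\lambda_{i+1}]$.

**Proof.** For a single $\lambda$, we use the usual greedy dual construction (cf. [4]). Let $S=\{v_1,\dots,v_{|S|}\}$, write $y(X)=\sum_{v\in X}y(v)$, and define successively
$$y(v_i)=\max\Big\{0,\ \max_{v_i\in X\subseteq\{v_1,\dots,v_i\}}\big(\lambda-\rho(X)-y(X-\{v_i\})\big)\Big\}.$$
Each value takes one minimum cut computation. We obtain $\rho(X)+y(X)\ge\lambda$ for all nonempty $X\subseteq S$, so every subpartition has $cost_\lambda\ge-y(S)$.

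Call $X$ *tight* if $\rho(X)+y(X)=\lambda$. For each $v$ with $y(v)>0$, we have found a tight set containing $v$. By submodularity, two tight sets with a common vertex have a tight union. Merging the sets found therefore gives a subpartition with $cost_\lambda=-y(S)$, which is $\lambda$-optimal.

For all $\lambda$, we use the method of Eisner and Severance [8]. Start with a list consisting of the empty family, which is 0-optimal, and the family of all singletons, which is optimal for large $\lambda$. For two neighbors in the list, solve the problem at the value of $\lambda$ where they tie. Either both are $\lambda$-optimal, or we obtain a subpartition of strictly intermediate size, which we insert. The process ends after $O(n)$ values of $\lambda$. ◇

Let $\mathcal P$ be $\lambda$-optimal. We call its members *inner cells*, and the possibly empty set $S-\bigcup\mathcal P$ the *outer cell*. Deleting a member of $\mathcal P$, adding one, or replacing one cannot decrease $cost_\lambda$. Hence
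$$\rho(Y)\le\lambda\quad\text{for every inner cell }Y,\tag{1}$$
$$\rho(X)\ge\lambda\quad\text{for every nonempty subset $X$ of the outer cell},\tag{2}$$
$$cost_\lambda(\mathcal R)\ge\rho(Y)-\lambda\ge-\lambda\quad\text{for every subpartition $\mathcal R$ of an inner cell }Y.\tag{3}$$
Moreover, every $k$-subpartition $\mathcal Q$ of $S$ satisfies
$$cost(\mathcal Q)\ge cost_\lambda(\mathcal P)+k\lambda\ge(k-|\mathcal P|)\lambda.\tag{4}$$

## 3. Algorithm

We first show that, at an additive loss of $\lambda$, the problem splits into separate problems on the cells of a $\lambda$-optimal subpartition. We then choose $\lambda$ so that this loss is small and the separate problems are easy.

**[Lemma 6]** Let $0\le\lambda\le b$, and let $\mathcal P$ be $\lambda$-optimal. Let $\mathcal Q$ be a subpartition of $S$ whose members have in-degree at most $b$, and suppose that $|\mathcal P|\le k\le|\mathcal Q|$. In $O(n^2)$ time, we can construct a $(k,b)$-subpartition $\mathcal R$ of $S$ such that

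(i) every member of $\mathcal R$ lies in a cell of $\mathcal P$, and every inner cell contains a member of $\mathcal R$;

(ii) $cost_\lambda(\mathcal R)\le cost_\lambda(\mathcal Q)+\lambda$.

**Proof.** Suppose that $X\in\mathcal Q$ meets exactly the inner cells $Y_1,\dots,Y_p$, where $p\ge1$. Put $U_0=X$ and $U_i=U_{i-1}\cup Y_i$. Since $U_{i-1}\cap Y_i=X\cap Y_i$, summing the submodular inequalities for the pairs $U_{i-1},Y_i$ gives
$$\rho(U_p)+\sum_i\rho(X\cap Y_i)\le\rho(X)+\sum_i\rho(Y_i).$$
Replacing $Y_1,\dots,Y_p$ by $U_p$ in $\mathcal P$ gives a subpartition of $S$. Thus $\rho(U_p)-\lambda\ge\sum_i(\rho(Y_i)-\lambda)$, and so
$$\sum_i\big(\rho(X\cap Y_i)-\lambda\big)\le\rho(X)-\lambda.\tag{5}$$
If some pieces $X\cap Y_i$ have in-degree at most $\lambda$, replace $X$ by all such pieces. Otherwise replace $X$ by any one piece. In the latter case all terms on the left of (5) are positive, so this piece has in-degree at most $\rho(X)\le b$. By (5), neither replacement increases $cost_\lambda$.

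Do this for every member of $\mathcal Q$ that meets an inner cell. Then add, as a new member, each inner cell that contains no member yet. By (1), the resulting family $\mathcal R$ has in-degrees at most $b$ and $cost_\lambda(\mathcal R)\le cost_\lambda(\mathcal Q)$. It satisfies (i) and has at least $k$ members.

While $|\mathcal R|>k$, proceed as follows. If the outer cell contains a member, delete that member. By (2), $cost_\lambda$ does not increase. Otherwise, since $|\mathcal R|>|\mathcal P|$, some inner cell $Y$ contains $s\ge2$ members.

- If $|\mathcal R|-(s-1)\ge k$, replace these members by $Y$. By (1) and (3), the bound $b$ is respected and $cost_\lambda$ does not increase.
- Otherwise put $j=s-(|\mathcal R|-k)$, so that $2\le j<s$, and keep only the $j$ members in $Y$ of least in-degree. If the $s$ members contributed $c$ to $cost_\lambda$, the remaining ones contribute at most $(j/s)c$. As $c\ge-\lambda$ by (3), the increase is at most $\lambda$.

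All these operations preserve (i). The last one makes $|\mathcal R|=k$, so it occurs at most once. This proves (ii). ◇

Rounding between two Lagrangian optima whose sizes enclose $k$ is a known way to obtain 2-approximate $k$-way cuts [2, 16, 17]. The multiplier at which the size passes $k$ may, however, be as large as $opt(I)$. We stop earlier, as soon as the size passes $k-t$ or the multiplier reaches $b$, and find the missing sets inside the cells.

**Algorithm DISUBPARTITION$(I,t)$**

**Input:** An instance $I=(G,S,k,b)$ and an integer $t\ge1$.
**Output:** A $(k,b)$-subpartition of $S$, or "infeasible".

1. Compute the tree of Lemma 3 and the sequence of Lemma 5. Let $i$ be the least index with $|\mathcal P_i|>k-t$, and let $h\le i$ be the largest index with $\lambda_h\le b$. Put $\lambda=\min\{\lambda_i,b\}$ and $\mathcal P=\mathcal P_h$.
2. If $|\mathcal P|>k$, apply Lemma 6 with $\mathcal P_{i-1}$ and $\mathcal P_i$ in the roles of $\mathcal P$ and $\mathcal Q$, and return the result.
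3. For every cell $C$ of $\mathcal P$ and every $j$ such that $C$ has a $(j,b)$-subpartition, choose one, $\mathcal A(C,j)$, by Lemma 4. For $j\le t$, choose one of minimum cost. For $j>t$, take any $j$ members of a largest one. Put $\mathcal A(C,0)=\emptyset$.
4. Among the families $\bigcup_C\mathcal A(C,j_C)$ with $\sum_Cj_C=k$, return one of least cost. If there is none, return "infeasible".

**[Lemma 7]** Every family returned by DISUBPARTITION is feasible. If $I$ is feasible, the algorithm returns a family of cost at most $(1+1/t)\,opt(I)$ when $\lambda_i\le b$, and at most $(1+2/t)\,opt(I)$ when $\lambda_i>b$.

**Proof.** If $\lambda_i\le b$, then $h=i$ and $\lambda=\lambda_i$. Otherwise $h<i$ and $\lambda=b\in[\lambda_h,\lambda_{h+1})$. In both cases $\mathcal P$ is $\lambda$-optimal.

If $|\mathcal P|>k$, then $h=i\ge1$, both $\mathcal P_{i-1}$ and $\mathcal P_i$ are $\lambda$-optimal, and $|\mathcal P_{i-1}|<k$. By (1), Lemma 6 applies in Step 2. Hence every returned family is feasible.

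Assume now that $I$ is feasible. We have
$$\lambda\le opt(I)/t.\tag{6}$$
Indeed, $\lambda=0$ if $i=0$. If $i\ge1$, then $\mathcal P_{\min\{h,i-1\}}$ is $\lambda$-optimal and has at most $k-t$ members, so (4) gives (6).

A family returned in Step 2 costs at most $cost_\lambda(\mathcal P_i)+\lambda+k\lambda\le opt(I)+\lambda$, by Lemma 6 and (4). By (6), this is within the claimed bound.

Suppose that $|\mathcal P|\le k$. Applying Lemma 6 to $\mathcal P$ and an optimal solution gives a feasible $\mathcal R$ with $cost(\mathcal R)\le opt(I)+\lambda$. Let $\mathcal R_C$ consist of its members in the cell $C$, and put $j_C=|\mathcal R_C|$. Step 4 considers this choice of the numbers $j_C$. It remains to compare $\mathcal A(C,j_C)$ with $\mathcal R_C$. There is no loss if $j_C\le t$.

*Case 1: $\lambda_i\le b$.* Every inner cell contains a member of $\mathcal R$, so $j_C\le k-|\mathcal P|+1\le t$ for all $C$. The output therefore costs at most $opt(I)+\lambda\le(1+1/t)\,opt(I)$.

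*Case 2: $\lambda_i>b$.* Now $\lambda=b$, so $cost(\mathcal A(C,j_C))\le j_C\lambda$ for every $C$. By (2), there is no loss in the outer cell. By (3), an inner cell has $cost(\mathcal R_C)\ge(j_C-1)\lambda$, so the loss there is at most $\lambda$. Every inner cell has $j_C\ge1$, so at most $(k-|\mathcal P|)/t$ of them have $j_C>t$. By (4) and (6), the output costs at most
$$opt(I)+\lambda+\frac{(k-|\mathcal P|)\lambda}{t}\le\Big(1+\frac2t\Big)opt(I).\qquad◇$$

Step 4 is carried out by dynamic programming. Number the cells $C_1,C_2,\dots$, and let $val(\ell,j)$ be the least cost of obtaining $j$ sets from the first $\ell$ cells. Then
$$val(\ell,j)=\min_{0\le j'\le\min\{j,|C_\ell|\}}\big\{val(\ell-1,j-j')+cost(\mathcal A(C_\ell,j'))\big\},$$
where $val(0,0)=0$ and undefined terms are $+\infty$. The table takes $O(n^2)$ time. Together with the time bounds in Lemmas 3–6, this proves Theorem 1.

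## 4. Hardness

### 4.1 Minimum Unions

A *union instance* consists of sets $A_1,\dots,A_M\subseteq U$, positive integer weights $\omega(e)$ for $e\in U$, and an integer $h\le M$. Its *value* $u^*$ is the least weight of $\bigcup_{i\in K}A_i$ over all index sets $K$ of size $h$.

**[Lemma 8]** From a union instance and a positive integer $L$, we can construct in polynomial time an instance $I=(G,V,h+1,+\infty)$ with
$$hL+\min\{u^*,L\}\le opt(I)\le hL+u^*.$$

**Proof.** The vertices are $o$, $x_1,\dots,x_M$, and $y_e$ for $e\in U$. Each arc $(o,x_i)$ has weight $L$, and each arc $(o,y_e)$ has weight $2L$. The remaining arcs are $(x_i,y_e)$ for $e\in A_i$ and $(y_e,o)$ for $e\in U$, each of weight $\omega(e)$.

Let $K$ be optimal. Take the singletons $\{x_i\}$ for $i\in K$, and the set
$$V-\{x_i\mid i\in K\}-\Big\{y_e\ \Big|\ e\in\bigcup_{i\in K}A_i\Big\}.$$
These sets cost $hL+u^*$ in total.

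Conversely, a nonempty set avoiding $o$ has in-degree at least $L$, and at least $2L$ unless it is some $\{x_i\}$. So a feasible solution of cost less than $(h+1)L$ consists of $h$ singletons $\{x_i\}$, $i\in K$, and a set $X$ containing $o$. For each $e\in\bigcup_{i\in K}A_i$, some path $x_i,y_e,o$ with $i\in K$ enters $X$. These paths are arc-disjoint, so $\rho(X)\ge u^*$. ◇

To prove Theorem 2(i), we reduce from the problem of finding a clique of size $\kappa\ge3$ in a graph with at least $h=\binom\kappa2$ edges. (A related reduction for directed Steiner cuts appears in [9].) Let the sets $A_i$ be the edges of the graph, with unit vertex weights, and put $L=\kappa+1$. Then $u^*=\kappa$ if the clique exists, and $u^*\ge\kappa+1$ otherwise. Accordingly, $opt(I)\le hL+\kappa$ or $opt(I)\ge hL+\kappa+1$. The weights are polynomially bounded, $k$ depends only on $\kappa$, and any $\varepsilon<1/(hL+\kappa)$ separates the two cases. This proves Theorem 2(i).

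### 4.2 The Exponent of Approximation Schemes

Lemma 8 turns a constant relative gap in $u^*$ into a relative gap of order $1/h$ in $opt(I)$. We therefore need union instances with a constant gap that are almost as hard as trying all index sets $K$.

A *2-CSP* has variables over an alphabet $\Sigma$, and constraints, each listing the allowed pairs of values for two distinct variables. We use a result of Guruswami, Lin, Ren, Sun and Wu.

**[Lemma 9]** [10, Theorems 1.2 and 4.1] Assume ETH. There is a constant $\gamma_0\in(0,1)$ with the following property. For 2-CSPs with $\kappa$ variables and $O(\kappa)$ constraints, no algorithm can distinguish satisfiable instances from those in which every assignment violates at least a $\gamma_0$ fraction of the constraints in $f(\kappa)|\Sigma|^{O(\kappa^{1-\eta})}$ time, for any computable $f$ and any constant $\eta\in(0,1)$. ◇

It is natural to introduce one set for each allowed pair of each constraint. The difficulty is that a small union may then use many sets of one constraint and none of most others. We prevent this by a tensor product of lossless expanders.

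The next lemma adapts the construction and proof of Guruswami, Umans and Vadhan [11], in the linear form observed by Cheraghchi [6]. We include the proof because we need the expansion to hold for matrices with arbitrarily many columns. Arithmetic on binary matrices is over $\mathbb F_2$.

**[Lemma 10]** Fix a rational $\delta\in(0,1)$. For every sufficiently large power of two $q$, one can compute binary $a\times q$ matrices $H_1,\dots,H_q$, where $a=O(\log^2q)$, such that

(i) the first row of $H_j$ is the $j$th unit vector;

(ii) for every $N\ge1$ and every set $Z$ of at most $2q$ binary $q\times N$ matrices,
$$\sum_{j=1}^q|\{H_jz\mid z\in Z\}|\ge(1-\delta)q|Z|.$$

**Proof.** Write $q=2^s$ and $\mathbb F_q=\{y_1,\dots,y_q\}$. Put
$$\mu=s+1,\qquad\nu=\lfloor\delta q/\mu\rfloor+1\ge2,\qquad D=q-(\nu-1)\mu\ge(1-\delta)q.$$
Choose an irreducible $p\in\mathbb F_q[Y]$ of degree $\nu$. For a polynomial $g$, write $g^{[i]}=g^{2^i}\bmod p$. The map $g\mapsto g^{[i]}$ is $\mathbb F_2$-linear.

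Let $c=\lceil2/\delta\rceil$. Since $c\nu s\ge q$, there is an injective $\mathbb F_2$-linear map sending $x\in\mathbb F_2^q$ to a tuple $(g_1,\dots,g_c)$ of polynomials over $\mathbb F_q$ of degree less than $\nu$. Let $H_jx$ list first $x_j$, and then the coordinates, in a fixed basis over $\mathbb F_2$, of all values $g_\alpha^{[i]}(y_j)$ with $1\le\alpha\le c$ and $0\le i<\mu$. Then (i) holds, and $a=1+c\mu s$.

We prove (ii). The columns of $z\in Z$ give polynomials $g_{z,1},\dots,g_{z,cN}$, which determine $z$. Let $\mathbb K$ be an extension of $\mathbb F_q$ whose degree is at least $cN$ and coprime to $\nu$. Then $p$ remains irreducible over $\mathbb K$. Choose $\theta_1,\dots,\theta_{cN}\in\mathbb K$ linearly independent over $\mathbb F_q$. The polynomials $g_z=\sum_\alpha\theta_\alpha g_{z,\alpha}$ are distinct and have degree less than $\nu$. Since $g_z^{[i]}=\sum_\alpha\theta_\alpha^{2^i}g_{z,\alpha}^{[i]}$, the point
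$$\big(y_j,\ g_z^{[0]}(y_j),\dots,g_z^{[\mu-1]}(y_j)\big)\tag{7}$$
depends only on $j$ and $H_jz$.

If (ii) fails, there are fewer than $D|Z|$ points (7). By counting coefficients, they are all zeros of a nonzero polynomial
$$\Phi=\sum_{\ell=0}^{|Z|-1}\phi_\ell(Y)\prod_{i=0}^{\mu-1}Y_i^{\ell_i},\qquad\phi_\ell\in\mathbb K[Y],\quad\deg\phi_\ell<D,$$
where $\ell=\sum_i\ell_i2^i$ is the binary expansion of $\ell<2q=2^\mu$. As $p(y_j)\ne0$ for all $j$, we may divide $\Phi$ by a power of $p$ and assume that some $\phi_\ell$ is not divisible by $p$.

For each $z$, the polynomial $\Phi(Y,g_z^{[0]},\dots,g_z^{[\mu-1]})$ has degree at most $D-1+\mu(\nu-1)=q-1$ and has $q$ roots, so it is zero. Hence $\sum_\ell\phi_\ell g_z^\ell=0$ in the field $\mathbb K[Y]/(p)$. A nonzero polynomial of degree less than $|Z|$ over this field thus has $|Z|$ roots, a contradiction. ◇

**[Lemma 11]** Fix a rational $\gamma\in(0,1)$. Suppose that a 2-CSP has $q$ constraints, where $q$ is a sufficiently large power of two, and that $|\Sigma|\ge2$. In $f_0(q)|\Sigma|^{O(\log^2q)}$ time, for a computable $f_0$, we can construct a union instance with $h=2q$ such that

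(i) $u^*\le8q^2$ if the 2-CSP is satisfiable;

(ii) $u^*\ge(8+\gamma/2)q^2$ if every assignment violates at least $\gamma q$ constraints.

**Proof.** Let constraint $i$ involve the variables $u_i$ and $v_i$. Let $\deg(u)$ be the number of constraints involving $u$, so that $\sum_u\deg(u)=2q$. Apply Lemma 10 with $\delta=\gamma/24$. Put $W=\mathbb F_2^{N}$ with $N=\lceil2\log_2|\Sigma|/q\rceil$, and fix an injection $\iota:\Sigma^2\to W^q$. A matrix with entries in $W$ can be multiplied on either side by a binary matrix. We define two kinds of sets.

- For each $i$ and each $R\in W^{a\times q}$ whose first row is $\iota(\sigma,\tau)$ for a pair $(\sigma,\tau)$ allowed by constraint $i$, there is a *row set*
$$A(i,R)=\{(i,j,RH_j^{\mathsf T})\mid1\le j\le q\}\cup\{(u_i,\sigma),(v_i,\tau)\}.$$
- For each $j\in\{1,\dots,q\}$ and each $C\in W^{q\times a}$, there is a *column set*
$$B(j,C)=\{(i,j,H_iC)\mid1\le i\le q\}.$$

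The ground set is the union of all these sets. A triple has weight 6, and a pair $(u,\sigma)$ has weight $q\deg(u)$. There are at most $2q|W|^{aq}\le2q(2^q|\Sigma|^2)^a$ sets, which gives the time bound.

(i) Take a satisfying assignment $\psi$, and let $M\in W^{q\times q}$ have $\iota(\psi(u_i),\psi(v_i))$ as its $i$th row. By Lemma 10(i), each $A(i,H_iM)$ is a row set. Choose these $q$ sets and the $q$ sets $B(j,MH_j^{\mathsf T})$. Their union consists of the triples $(i,j,H_iMH_j^{\mathsf T})$ and the pairs $(u,\psi(u))$ with $\deg(u)>0$. Its weight is $6q^2+2q^2$.

(ii) Choose any $2q$ sets. Suppose that $r_i$ of them have the form $A(i,\cdot)$ and $c_j$ have the form $B(j,\cdot)$. Let $z$ be the number of indices $i$ with $r_i=0$.

We first count triples. Let $r_{ij}\le r_i$ and $c_{ij}\le c_j$ be the numbers of distinct triples $(i,j,\cdot)$ in the chosen row sets and column sets, respectively. View the matrices $R^{\mathsf T}$ and $C$ as binary $q\times aN$ matrices. Lemma 10(ii) gives
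$$\sum_j(r_i-r_{ij})\le\delta qr_i,\qquad\sum_i(c_j-c_{ij})\le\delta qc_j.$$
The number of triples in the union is therefore at least
$$\sum_{i,j}\max\{r_{ij},c_{ij}\}\ge\sum_{i,j}\max\{r_i,c_j\}-2\delta q^2.$$
Put $\bar c=\sum_jc_j$. The sum on the right is at least $q\bar c$. It is also at least
$$z\bar c+q(2q-\bar c)=2q^2-(q-z)\bar c,$$
as we see by using $c_j$ when $r_i=0$ and $r_i$ otherwise. The first bound is at least $q^2+zq/2$ if $\bar c\ge q+z/2$, and the second is at least $q^2+zq/2$ otherwise. So the triples in the union weigh at least
$$6q^2+3zq-12\delta q^2.\tag{8}$$

We next count pairs. Let $n_u$ be the number of pairs $(u,\cdot)$ in the union. Assign to $u$ a value occurring in one of these pairs, or any value if $n_u=0$. If $n_u=0$, every constraint $i$ involving $u$ has $r_i=0$, so
$$\sum_{u:\,n_u=0}\deg(u)\le2z.$$
A constraint $i$ with $r_i\ge1$ and $n_{u_i}=n_{v_i}=1$ is satisfied by our assignment. Since at least $\gamma q$ constraints are violated,
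$$\sum_{u:\,n_u\ge2}\deg(u)\ge\gamma q-z.$$
The pairs in the union thus weigh
$$q\sum_u\deg(u)n_u\ge q(2q+\gamma q-3z).\tag{9}$$
Adding (8) and (9) gives $(8+\gamma-12\delta)q^2=(8+\gamma/2)q^2$. ◇

We now prove Theorem 2(ii). Take a 2-CSP as in Lemma 9, with $q'$ constraints, and fix a rational $\gamma\in(0,\gamma_0/2]$. Choose a sufficiently large power of two $q\ge q'$ with $q=\Theta(\kappa)$. Repeat each constraint at least $\lfloor q/q'\rfloor\ge q/(2q')$ times, so that there are exactly $q$ constraints. In the negative case, every assignment now violates at least $\gamma q$ of them.

Apply Lemma 11, and then Lemma 8 with $L=9q^2$. In the satisfiable and the negative case, respectively,
$$opt(I)\le18q^3+8q^2,\qquad opt(I)\ge18q^3+8q^2+\gamma q^2/2.$$
A $(1+\varepsilon)$-approximation with $\varepsilon=\gamma/(60q)$ distinguishes these cases. A scheme with the running time in Theorem 2(ii) would do so in $f_1(\kappa)|\Sigma|^{O(\kappa^{1-\eta}\log^2\kappa)}$ time for a computable $f_1$. This contradicts Lemma 9 with $\eta/2$ in place of $\eta$, and completes the proof of Theorem 2.

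The reduction loses only a factor $O(\log^2\kappa)$ in the exponent. Sharper forms of Lemma 9, such as that of Bafna, Karthik and Minzer [1], therefore carry over with the same loss.

## 5. Applications

### 5.1 Source Components

A *source component* of a digraph is a strongly connected component that no arc enters. The number of source components is the least number of vertices from which all vertices can be reached. A *$k$-reach-cut* [13] is a set of arcs whose deletion leaves at least $k$ source components. The algorithm of Bernáth and Pap [4] finds a minimum weight $k$-reach-cut for fixed $k$. Cong, Xu and Yu [7] recently placed this problem in a wider class of directed cut problems that are polynomial for fixed $k$. For undirected $k$-way cuts with $k$ in the input, Manurangsi [14] showed that a constant ratio below 2 is NP-hard to achieve if the Small Set Expansion Hypothesis holds.

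Deleting the arcs that enter the members of a $k$-subpartition of $V$ leaves a source component inside each member. Conversely, any $k$ source components left by a cut form a $k$-subpartition whose cost is at most the weight of the cut. So the minimum weight of a $k$-reach-cut is $opt_k:=opt(G,V,k,+\infty)$, and Theorems 1 and 2 apply to it.

We can also meet a budget exactly. For $1\le k<n$, choose $i$ in Lemma 5 with $|\mathcal P_{i-1}|\le k<|\mathcal P_i|$, and put $\lambda=\lambda_i$. Lemma 6 and (4) give a $k$-subpartition $\mathcal R_k$ with
$$cost(\mathcal R_k)\le cost_\lambda(\mathcal P_i)+(k+1)\lambda\le opt_{k+1}.$$
Given a budget $B\ge0$, take the largest $k$ with $cost(\mathcal R_k)\le B$ and delete the arcs entering the members of $\mathcal R_k$. If there is no such $k$, delete nothing. We have proved the following.

**[Theorem 12]** The minimum $k$-reach-cut problem is strongly NP-hard, and a $(1+1/t)$-approximate solution can be found in $O((n^t+n^3)F(n,m))$ time. Moreover, let $k^*$ be the largest number of source components obtainable by deleting arcs of total weight at most $B$. Computing $k^*$ is NP-hard, but a deletion of weight at most $B$ that leaves at least $k^*-1$ source components can be found in polynomial time. ◇

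### 5.2 Submodular Functions

Narayanan, Roy and Patkar [16] and Chandrasekaran and Wang [5] studied Lagrangian rounding for $k$-partitions of submodular functions. For subpartitions, our analysis gives a constant ratio without assuming symmetry or monotonicity.

Let $\rho$ now be any nonnegative submodular function, and let $b=+\infty$. The proofs of Lemmas 5 and 6 remain valid, with submodular function minimization [18] in place of minimum cuts. Case 2 of Lemma 7 does not occur, so Step 3 is needed only for $j\le t$.

For $t=2$, this step needs no tree. A minimum 1-subpartition of $C$ is found by $|C|$ minimizations. For a minimum 2-subpartition, try all ordered pairs of distinct $u,v\in C$, and minimize $\rho(X)+\rho(C-Z)$ subject to $u\in X\subseteq Z\subseteq C-\{v\}$. The feasible pairs $(X,Z)$ are closed under componentwise union and intersection, and the objective is submodular on them, so this takes polynomial time [18]. Lemma 7 then gives our last result.

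**[Theorem 13]** For a nonnegative submodular function given by a value oracle, with $b=+\infty$ and $k$ part of the input, a $k$-subpartition of cost at most $3/2$ times the minimum can be found in polynomial time. ◇
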